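# Optimal variance from scrambles with the fewest random digits

Claude

*Autonomous unpublished manuscript*

This paper studies scrambles that draw one random digit for each digit of a single sample point, the least that uniformly distributed points allow. Affine striped matrix scrambling in base 2 is of this kind, and has variance $O(n^{-4})$ for integrands on $[0,1)$ with a bounded second derivative. We show that the optimal rate can be reached with equally few random digits. A fixed quadratic scramble of the Faure sequence, followed by a digital shift and interlacing of order $\beta$, has variance $O(n^{-2\alpha-1})$ for integrands on $[0,1)^d$ of mixed Sobolev smoothness $1/2\le\alpha<\beta$. Here $n$ is a power of an odd prime base $b\ge\beta d$.

We also show that few random digits need not mean a bad worst case. Every digital $(t,m,d)$-net in a prime base $b$ has a scramble of this kind whose variance, for every square integrable integrand, is at most a constant times that of nested uniform scrambling. The constant depends only on $b$, $d$ and $t$. For $d=1$ and $n=b^m\ge2$, the smallest possible worst case ratio to the Monte Carlo variance is exactly $4(n-1)/n$. The worst case results prove existence and do not give efficient algorithms.

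Categories and Subject Descriptors: G.1.4 [**Mathematics of Computing**]: Numerical Analysis—*Multidimensional (multiple) quadrature*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Derandomization, Gauss sums, Ramanujan graphs, Scrambled nets

## 1. INTRODUCTION

This paper asks how much accuracy is lost when a scrambled net is given as little randomness as possible. We find that the rate of convergence need not suffer, and that the worst case variance need only grow by a constant factor.

Let $f\in L^2[0,1)^d$ have integral $I$ and variance $\sigma^2$. We estimate $I$ by $\hat I=(1/n)\sum_{i=0}^{n-1}f(x_i)$, where each $x_i$ is uniformly distributed. Independent points give $V(\hat I)=\sigma^2/n$. On the unit ball of the Sobolev space $H^\alpha$ of mixed smoothness $\alpha$, no randomized method using $n$ function values has a worst case mean squared error of smaller order than $n^{-2\alpha-1}$ [Bakhvalov 1959; Novak 1988].

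Owen [2003, Propositions 3.5 and 3.7] proved that affine striped matrix (ASM) scrambling of the radical inverse sequence has variance $O(n^{-4})$ when $d=1$ and $f''$ is bounded. In base 2 that scramble is a fixed matrix followed by a digital shift, so $K$ random bits give all the points to $K$ bits. The paper left open what happens for $d>1$, and whether extra randomness could bring the rate $n^{-5}$ of local antithetic sampling [Haber 1967]. It also asked whether every scheme that uses few random digits must, like ASM, have a bad worst case.

Later work obtained better rates from more randomness. Owen [2008] added reflections to scrambled nets and reached variance $O(n^{-3-2/d+\epsilon})$ for smooth $f$. The closest result to ours is that of Dick [2011; 2026], who interlaced the digits of a net after nested uniform scrambling and reached $O(n^{-2\alpha-1+\epsilon})$ for integer $\alpha$ up to the interlacing order. Medians over random generator matrices give nearly optimal rates without knowledge of $\alpha$ [Pan 2024]; see also Goda et al. [2026]. Ullrich [2017] attained the exact order with a randomly dilated and shifted Frolov lattice, using a change of variables for general boundary values. Heinrich et al. [2004] showed that $(2+d)\log_2n$ random bits give the optimal order in isotropic Sobolev spaces. Their points are not uniformly distributed, so that count addresses a different question from ours.

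We call a rule *frugal* if it uses random digits as sparingly as a digital shift does. All our bases are prime and our sample sizes are powers of the base. There are three main results.

1. **An explicit scramble** (Theorem 3.6). For an odd base $b\ge\beta d$ and $1/2\le\alpha<\beta$, one fixed sequence with a digital shift has variance $O(n^{-2\alpha-1})$ on $H^\alpha$, with no logarithmic factor. With $d=1$ and $\beta=3$ this replaces Owen's $n^{-4}$ by $n^{-5}$, under the same hypothesis, in every odd base. We know of no earlier fixed point set that attains the optimal order from a single random shift.
2. **The worst case in one dimension** (Proposition 3.7 and Theorem 3.9). The best worst case variance of a frugal rule with $n\ge2$ points is $4(n-1)\sigma^2/n^2$. In any base, one frugal scramble attains the optimal rate for all $\alpha>0$ together with a bounded worst case ratio. In base 2 that ratio can be taken arbitrarily close to 4.
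3. **The worst case for nets** (Theorem 3.10). Every digital $(t,m,d)$-net has a frugal scramble whose variance is at most a constant times that of nested uniform scrambling, for all $f\in L^2$. The constant depends on $b$, $d$ and $t$ only.

The last two results answer Owen's worst case question in the negative. Their scrambles depend on $n$ and are not explicit.

Section 2 defines the scrambles. Section 3 begins with an example, treats smooth integrands, and then turns to the worst case. Section 4 lists what remains open.

## 2. DIGITS AND SCRAMBLES

### 2.1 Digits and Walsh functions

Throughout, $b$ is prime, $n=b^m$, and arithmetic on digits is in the field $\mathbb Z_b$. We identify a point $x$ with its digits $x_{jk}$, where $x_j=\sum_{k\ge1}x_{jk}b^{-k}$. For uniform points, ambiguous expansions have probability zero. We also read the digits as one list, writing $x(\ell)=x_{jk}$ for $\ell=(k-1)d+j$. The first $\ell$ entries of the list are $x(1{:}\ell)$.

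Let $\zeta=\exp(2\pi\sqrt{-1}/b)$. For a finitely supported array $\kappa=(\kappa_{jk})$ of digits, the Walsh function is $w_\kappa(x)=\zeta^{\sum\kappa_{jk}x_{jk}}$. These functions form an orthonormal basis of $L^2$, and the coefficients of $f$ are denoted $\hat f(\kappa)$. We write $\|f\|$ for the $L^2$ norm.

Let $\lambda_j(\kappa)$ be the largest $k$ with $\kappa_{jk}\ne0$, or 0 if there is none, and put $|\lambda|=\sum_j\lambda_j$. Let $\mathcal W_\lambda$ be the span of the $w_\kappa$ with $\lambda(\kappa)=\lambda$. The squared norm of the component of $f$ in $\mathcal W_\lambda$ is $\sigma_\lambda^2$.

Identify $i<n$ with its vector of digits in $\mathbb Z_b^m$. A *digital net* has digits $a_{ijk}=\phi_{jk}(i)$ for linear forms $\phi_{jk}$. It is a $(t,m,d)$-net if the forms $\phi_{jk}$, $k\le k_j$, are linearly independent whenever $\sum_jk_j\le m-t$. Such a net integrates $\mathcal W_\lambda$ exactly for $0<|\lambda|\le m-t$.

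### 2.2 Frugal scrambles

*Definition 2.1.* A *nested scramble* replaces each digit $a_{jk}$ by its image under a permutation of $\mathbb Z_b$ that may depend on $j$, $k$ and $a_{j1},\dots,a_{j,k-1}$. The permutations may have any joint distribution. In *nested uniform* scrambling [Owen 1995] they are independent and uniform.

For $d=1$ and $\lambda\ge1$, the space $\mathcal W_\lambda$ consists of the functions of the first $\lambda$ digits that average to zero over the last of them. For general $d$ it is a tensor product of such spaces and constants. A nested scramble therefore maps $\mathcal W_\lambda$ onto itself. Any $\mathcal W_\lambda$ that is integrated exactly before scrambling is still integrated exactly afterwards.

*Definition 2.2.* A rule $x_0,\dots,x_{n-1}$ is *frugal* if each $x_i$ is uniform and there are independent uniform digits $C(1),C(2),\dots$ such that $x_i(1{:}\ell)$ is a function of $C(1{:}\ell)$ for all $i$ and $\ell$.

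Fewer digits are impossible, because $x_0(1{:}\ell)$ alone takes $b^\ell$ values. For the same reason each map $C(1{:}\ell)\mapsto x_i(1{:}\ell)$ is a bijection.

The simplest frugal rule is a digital shift $x_{ijk}=y_{ijk}+C_{jk}$ of fixed points $y_i$. Orthogonality of the Walsh functions gives

$$V(\hat I)=\sum_{\kappa\ne0}|S(\kappa)|^2|\hat f(\kappa)|^2,\qquad S(\kappa)=\frac1n\sum_{i=0}^{n-1}w_\kappa(y_i).\tag{1}$$

The map $f\mapsto\hat I$ is a contraction in $L^2$, so it is enough to check variance formulas and bounds on functions of finitely many digits.

*Definition 2.3.* The *quadratic scramble* is

$$x_{jk}=a_{jk}+\sum_{r=1}^{k-1}a_{jr}\,a_{j,k-r}+C_{jk},\tag{2}$$

with independent uniform digits $C_{jk}$.

This is a frugal nested scramble, independent across coordinates, and only the shift has to be stored. It resembles the i-binomial scramble of Tezuka and Faure [2003], with the point's own digits in place of the random matrix entries.

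*Definition 2.4.* *Interlacing of order $\beta$* [Dick 2008] is the map $\mathcal D$ from $[0,1)^{\beta d}$ to $[0,1)^d$ that leaves the list $x(1),x(2),\dots$ unchanged.

Interlacing preserves uniformity and frugality, and it matches the Walsh functions of the two cubes. Digit $p$ of an output coordinate is digit $\lceil p/\beta\rceil$ of one of the $\beta$ input coordinates that feed it.

## 3. VARIANCE EFFECTS

### 3.1 Example

The radical inverse points have $a_{ik}$ equal to the $k$th digit of $i$, counted from the least significant. For $f(x)=x$, a digital shift of these points gives variance $1/(12n^2)$ and nested uniform scrambling gives $1/(12n^3)$. The quadratic scramble has the randomness of the first method and nearly the variance of the second.

PROPOSITION 3.1. *Let $b$ be odd and $f(x)=x$. Quadratic scrambling of the first $n=b^m$ radical inverse points has*

$$V(\hat I)=\frac1{12n^3}\Bigl(1+\frac1b-\frac1{bn}\Bigr).$$

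**Proof:** Write $\hat I=\sum_kb^{-k}\bar x_k$, where $\bar x_k$ is the average of the $k$th digits. The $\bar x_k$ are independent, and they are constant for $k\le m$. For $k>m$, the digit $x_{ik}-C_k$ is a quadratic form in $i$ of rank $\rho_k=\max(2m+1-k,0)$. Its normalized Gauss sums have squared modulus $b^{-\rho_k}$, so $V(\bar x_k)=b^{-\rho_k}(b^2-1)/12$. Summing $b^{-2k}V(\bar x_k)$ over $k>m$ gives the result. □

*Remark 3.2.* A fixed matrix cannot replace the quadratic term. Take any digital net in $[0,1)$ and apply a digital shift. Its first $m+1$ forms are dependent, so $|S(\kappa)|=1$ for some $\kappa\ne0$ with $\lambda(\kappa)\le m+1$. Let $\psi$ be a smooth bump supported in $(0,1)$, and put $f(x)=n^{-2}w_\kappa(x)\psi(bnx\bmod1)$. Then $f''$ is bounded uniformly in $n$, while (1) gives $V(\hat I)\ge n^{-4}(\int\psi)^2$. The real or imaginary part of $f$ has at least half this variance. Thus $n^{-4}$ is the best uniform rate for any fixed matrix under Owen's hypothesis.

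### 3.2 Quadratic scrambling of Faure points

Let $b\ge d$. For $i=\sum_ri_rb^r$, put $p_i(X)=\sum_ri_rX^r\in\mathbb Z_b[X]$, and let $X_j=X-(j-1)$. The digits of the Faure [1982] sequence are defined by

$$p_i=\sum_{k\ge1}a_{ijk}X_j^{k-1}.$$

The first $n$ points correspond to the space $\mathcal P_m$ of polynomials of degree below $m$, and they form a digital $(0,m,d)$-net. Let $y_i$ be the points obtained from (2) with all $C_{jk}=0$. Then

$$\sum_{k\ge1}y_{ijk}X_j^{k-1}=p_i+X_jp_i^2 .$$

LEMMA 3.3. *Let $b\ge d$ be odd, let $\lambda=\lambda(\kappa)$, and put $\nu=\sum_j\max(\lambda_j-1,0)$. Then $|S(\kappa)|^2\le b^{|\nu-m|}/n$.*

**Proof:** Define a linear form on polynomials by

$$T(u)=\sum_j\sum_{k\ge2}\kappa_{jk}\times\bigl(\text{coefficient of }X_j^{k-2}\text{ in the expansion of }u\text{ in powers of }X_j\bigr).$$

Then $w_\kappa(y_i)=\zeta^{\Phi(p_i)}$, where $\Phi(p)=L(p)+T(p^2)$ and $L$ is linear. Put $\nu_j=\max(\lambda_j-1,0)$ and $G=\prod_jX_j^{\nu_j}$, which has degree $\nu$. The form $T$ vanishes on multiples of $G$.

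The bilinear form $T(uv)$ is nondegenerate on $\mathbb Z_b[X]/(G)$. Indeed, if $G$ does not divide $u$, then for some $j$ the exact power of $X_j$ dividing $u$ is $e<\nu_j$. Take $v=G/X_j^{e+1}$. Then $uv$ is divisible by $X_{j'}^{\nu_{j'}}$ for each $j'\ne j$, and by exactly the power $X_j^{\lambda_j-2}$. Hence $T(uv)$ is a nonzero multiple of $\kappa_{j\lambda_j}$.

Let $\mathcal R$ be the set of $u\in\mathcal P_m$ with $T(uv)=0$ for all $v\in\mathcal P_m$. If $\nu\le m$, then $\mathcal P_m$ maps onto the quotient. So $\mathcal R$ consists of the multiples of $G$ in $\mathcal P_m$ and has dimension $m-\nu$. If $\nu>m$, then $\mathcal P_m$ embeds in the quotient, and $\mathcal R$ lies in its orthogonal complement, which has dimension $\nu-m$. In both cases $|\mathcal R|\le b^{|\nu-m|}$.

Finally, $\Phi(u+v)-\Phi(v)=\Phi(u)+2T(uv)$, and $2\ne0$ in $\mathbb Z_b$. Therefore

$$n^2|S(\kappa)|^2=\sum_{u\in\mathcal P_m}\zeta^{\Phi(u)}\sum_{v\in\mathcal P_m}\zeta^{2T(uv)}\le n|\mathcal R|.\qquad\square$$

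PROPOSITION 3.4. *Let $b\ge d$ be odd. For $f\in L^2$, quadratic scrambling of the first $n=b^m$ Faure points has*

$$V(\hat I)\le\frac{b^{d-2}}{n^2}\sum_{|\lambda|>m}b^{|\lambda|}\sigma_\lambda^2 .$$

**Proof:** The $y_i$ are a nested scramble of a $(0,m,d)$-net, so $S(\kappa)=0$ for $0<|\lambda|\le m$. For $|\lambda|>m$ we have $|\lambda|-d\le\nu\le|\lambda|-1$, and hence $|\nu-m|\le|\lambda|-m+d-2$. Apply Lemma 3.3 in (1). □

### 3.3 Smooth integrands

For $\alpha>0$, let $\|f\|_{H^\alpha}^2$ be the infimum of

$$\int_{\mathbb R^d}\prod_{j=1}^d(1+\xi_j^2)^\alpha\,|\tilde F(\xi)|^2\,d\xi$$

over extensions $F$ of $f$ to $\mathbb R^d$, where $\tilde F$ is the Fourier transform. For integer $\alpha$, this is finite exactly when the mixed derivatives of order at most $\alpha$ in each variable are square integrable. In this subsection, $\lesssim$ hides constants that depend only on $b,d,\alpha,\beta$.

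For $d=1$, let $\mu_\beta(\kappa)$ be the sum of the $\beta$ largest positions $k$ with $\kappa_k\ne0$, or of all such positions if there are fewer. For general $d$, add these sums over the coordinates. This weight and its connection with smoothness are due to Dick [2008]. We need a form of that connection without logarithms, which follows from a standard multiresolution argument.

LEMMA 3.5. *Let $\beta$ be an integer and $0<\alpha<\beta$. Then*

$$\sum_\kappa b^{2\alpha\mu_\beta(\kappa)/\beta}|\hat f(\kappa)|^2\lesssim\|f\|_{H^\alpha}^2.\tag{3}$$

*Moreover, if $\sigma_\lambda^2$ refers to $f\circ\mathcal D$ on $[0,1)^{\beta d}$, then*

$$\sum_\lambda b^{2\alpha|\lambda|}\sigma_\lambda^2\lesssim\|f\|_{H^\alpha}^2.\tag{4}$$

**Proof:** Both weights in (3) are products over coordinates, and a tensor product of bounded operators between Hilbert spaces is bounded. So it suffices to prove (3) for $d=1$.

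Let $\Pi_q$ be the orthogonal projection onto functions that are polynomials of degree below $\beta$ on each interval $[rb^{-q},(r+1)b^{-q})$. Put $f_q=(\Pi_q-\Pi_{q-1})f$, with $\Pi_{-1}=0$. Split an extension $F$ into frequencies below and above $b^q$, and apply Taylor's theorem to the first part. This gives

$$\|f-\Pi_qf\|^2\lesssim\int\min(1,|\xi|b^{-q})^{2\beta}|\tilde F(\xi)|^2\,d\xi .$$

Because $0<\alpha<\beta$, summing geometric series yields

$$\sum_{q\ge0}b^{2\alpha q}\|f_q\|^2\lesssim\|f\|_{H^\alpha}^2.\tag{5}$$

Next let $P$ be a polynomial of degree below $\beta$, and expand it using $x=\sum_kx_kb^{-k}$. A product of digits is orthogonal to $w_\kappa$ unless it involves every position where $\kappa_k\ne0$. So $\hat P(\kappa)=0$ if $\kappa$ has $\beta$ or more nonzero entries, and otherwise $|\hat P(\kappa)|\lesssim b^{-\mu_\beta(\kappa)}\|P\|$. Put $\theta=\alpha/\beta$ and $\theta'=(1+\theta)/2<1$. It follows that

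$$\sum_\kappa b^{2\theta'\mu_\beta(\kappa)}|\hat P(\kappa)|^2\lesssim\|P\|^2 .$$

Now split $\kappa$ into its first $q$ entries $\kappa'$ and the remainder $\kappa''$, reindexed from 1. Then $\mu_\beta(\kappa)\le\beta q+\mu_\beta(\kappa'')$. By Parseval's identity in $\kappa'$, the sum $\sum_{\kappa'}|\hat f_q(\kappa',\kappa'')|^2$ is the average of $|\hat P(\kappa'')|^2$ over the $b^q$ rescaled polynomial pieces $P$ of $f_q$. Hence

$$\sum_\kappa b^{2\theta'\mu_\beta(\kappa)}|\hat f_q(\kappa)|^2\lesssim b^{2\theta'\beta q}\|f_q\|^2.\tag{6}$$

Let $D_L$ project onto the span of the $w_\kappa$ with $\mu_\beta(\kappa)=L$. Use (6) when $L>\beta q$, and $\|D_Lf_q\|\le\|f_q\|$ otherwise. With $\delta=\min(\theta,\theta'-\theta)>0$, we get

$$b^{\theta L}\|D_Lf\|\lesssim\sum_{q\ge0}b^{-\delta|L-\beta q|}\,b^{\alpha q}\|f_q\| .$$

The kernel $b^{-\delta|L-\beta q|}$ has bounded row and column sums, so it is bounded on $\ell^2$. Together with (5) this proves (3).

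For (4), consider the $\beta$ input coordinates that feed one output coordinate. Their last nonzero entries of $\kappa$ occupy distinct output positions $p$, and each contributes $\lceil p/\beta\rceil$ to $|\lambda|$. Thus $|\lambda|\le\mu_\beta(\kappa)/\beta+\beta d$, and (4) follows from (3). □

THEOREM 3.6. *Let $d$ and $\beta$ be positive integers and let $b\ge\beta d$ be an odd prime. Apply the quadratic scramble to the Faure sequence in dimension $\beta d$, and then interlace with order $\beta$. For every $1/2\le\alpha<\beta$ there is a constant $B=B(b,d,\alpha,\beta)$ such that, for all $n=b^m$, the first $n$ points give $E(\hat I)=I$ and*

$$V(\hat I)\le B\,\|f\|_{H^\alpha}^2\,n^{-2\alpha-1}.$$

**Proof:** Each point is uniform, so $\hat I$ is unbiased. Since $\alpha\ge1/2$, we have $b^{|\lambda|}\le n^{1-2\alpha}b^{2\alpha|\lambda|}$ for $|\lambda|>m$. Proposition 3.4, applied to $f\circ\mathcal D$, gives

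$$V(\hat I)\le b^{\beta d-2}\,n^{-2\alpha-1}\sum_{|\lambda|>m}b^{2\alpha|\lambda|}\sigma_\lambda^2 ,$$

and (4) bounds the sum. □

Prescribing $m$ leading digits of the output, distributed in any way among its coordinates, prescribes $m$ leading digits of the input. So the points of Theorem 3.6 always form a $(0,m,d)$-net. For $d=1$ they are, up to order, a nested scramble of the radical inverse points. A function with bounded $f''$ lies in $H^2$, and $\beta=3$ then gives $V(\hat I)=O(n^{-5})$.

### 3.4 Worst case comparisons in one dimension

A digital shift of fixed points always has a bad worst case. Among any $n+1$ digit positions, some nontrivial linear combination vanishes at all $n$ points. The corresponding Walsh function has $V(\hat I)=\sigma^2$. To do better, a frugal rule must let the random digits affect the relative positions of the points.

The worst case then becomes a question about graph spectra, as in the work of Lubotzky et al. [1986] on the sphere. Adding a digit amounts to lifting a graph, in the manner of Bilu and Linial [2006].

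PROPOSITION 3.7. *Every frugal rule with $n\ge2$ points has*

$$\sup_{f:\,\sigma>0}\frac{V(\hat I)}{\sigma^2}\ge\frac{4(n-1)}{n^2}.$$

*For $d=1$ and $n=b^m\ge2$, equality holds for some frugal nested scramble of the radical inverse points.*

**Proof:** Fix $\ell$ and put $N=b^\ell$. For each $i$, join each value $\omega$ of $C(1{:}\ell)$ to the resulting value of $x_i(1{:}\ell)$. This gives an $n$-regular bipartite multigraph. Let $A$ be its $N\times N$ biadjacency matrix, and let $s$ be the norm of $A$ on vectors that sum to zero. Over functions of the first $\ell$ digits, the supremum in the statement equals $s^2/n^2$.

The lower bound is the Alon–Boppana argument [Hoory et al. 2006]. Let $W_{2p}$ count closed walks of length $2p$ from a vertex of the $n$-regular tree. Then

$$NW_{2p}\le\operatorname{tr}(AA^{\mathsf T})^p\le n^{2p}+Ns^{2p}.$$

Let $\ell\to\infty$ and then $p\to\infty$, using $W_{2p}^{1/(2p)}\to2\sqrt{n-1}$.

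For equality, take $x_{ik}=a_{ik}+C_k$ for $k\le m$. At $\ell=m$ the graph is complete bipartite and $s=0$. Hall et al. [2018, Corollary 1.3] prove that every connected $n$-regular bipartite graph has a $b$-fold covering whose new eigenvalues have modulus at most $2\sqrt{n-1}$. Apply this to each component of the graph at level $\ell\ge m$. The covering assigns a permutation $\pi_{\omega,i}$ of $\mathbb Z_b$ to each edge, and we put $x_{i,\ell+1}=\pi_{\omega,i}(C_{\ell+1})$. By induction $s\le2\sqrt{n-1}$ at every level. The rule is a nested scramble because the first $m$ digits of $a_i$ determine $i$. □

To combine a good worst case with a high rate, we use rules of the form

$$x_i(\ell)=y_i(\ell)+C(\ell),\qquad y_i(\ell)\text{ a function of }\omega=C(1{:}\ell-1).$$

All such rules are frugal. For a digit $c\ne0$, let $M_{\ell c}$ be the square matrix of order $b^{\ell-1}$ with entries

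$$M_{\ell c}(\omega,z)=\sum_{i:\ x_i(1:\ell-1)=z}\zeta^{c\,y_i(\ell)},$$

where the points are those produced by $\omega$. Expand

$$f=I+\sum_{\ell\ge1}\sum_{c\ne0}\zeta^{c\,x(\ell)}g_{\ell c}\bigl(x(1{:}\ell-1)\bigr).$$

The contribution of the term $(\ell,c)$ to $\hat I$ is $\zeta^{cC(\ell)}$ times a function of $C(1{:}\ell-1)$. These contributions are orthogonal, so

$$V(\hat I)\le\frac{\sigma^2}{n^2}\sup_{\ell,c}\|M_{\ell c}\|^2.\tag{7}$$

We choose the functions $y_i(\ell)$ one digit at a time by the probabilistic method. Once chosen, they are a fixed part of the rule.

LEMMA 3.8. *Suppose the digits before $\ell$ are defined. Independently for each $\omega$, draw the vector $(y_i(\ell))_i$ from a distribution that is invariant under adding the same digit to all entries. Suppose that for each $c\ne0$ we have $\|E(M_{\ell c}^*M_{\ell c})\|\le\rho$, and that each row of $M_{\ell c}$ has expected squared length at most $\rho$. Then some outcome has $\|M_{\ell c}\|^2\le(1+\sqrt{b-1})^2\rho$ for all $c\ne0$.*

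**Proof:** Marcus et al. [2015, Theorem 1.4] prove the following. Let $v_r$ be finitely many independent random complex vectors with finite support. If $\sum_rE(v_rv_r^*)$ is the identity and $E|v_r|^2\le\delta$, then $\|\sum_rv_rv_r^*\|\le(1+\sqrt\delta)^2$ with positive probability. Adjoining short fixed vectors shows that $\|\sum_rE(v_rv_r^*)\|\le1$ is enough.

Apply this, with $\delta=b-1$, to the rows of $\rho^{-1/2}[M_{\ell1}\ \cdots\ M_{\ell,b-1}]$. The invariance gives $E(M_{\ell c}^*M_{\ell c'})=0$ for $c\ne c'$, so the hypotheses hold. □

The next proof also excludes a small set of harmful Walsh indices by conditioning, a device from the analysis of medians [Pan 2024].

THEOREM 3.9. *Let $d=1$, let $b$ be prime, and let $0<\epsilon<1$. For each $n=b^m$ there is a frugal nested scramble of the radical inverse points such that*

$$V(\hat I)\le\frac{(1+\sqrt{b-1})^2}{1-\epsilon}\,\frac{\sigma^2}{n}\quad\text{for all }f\in L^2,$$

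*and $V(\hat I)\le B(b,\epsilon,\alpha)\|f\|_{H^\alpha}^2n^{-2\alpha-1}$ for every $\alpha>0$.*

**Proof:** We first count the $\kappa$ with $\mu_\beta(\kappa)\le\beta L$, for an integer $L\ge0$. Let $q$ be the $\beta$th largest position of a nonzero entry, or 0 if there are fewer than $\beta$ such entries. Then $q\le L$. Beyond $q$ there are at most $\beta-1$ nonzero entries, each within distance $\beta(L-q)$ of $q$. The count is therefore at most

$$\sum_{q=0}^Lb^q\bigl(1+b\beta(L-q)\bigr)^{\beta-1}\le B_\beta b^L,$$

with $B_\beta$ independent of $L$. Choose integers $t_\beta$ with $\sum_{\beta\ge1}B_\beta b^{-t_\beta}\le\epsilon$. Let $\mathcal K$ be the set of $\kappa\ne0$ with $\mu_\beta(\kappa)\le\beta(m-t_\beta)$ for some $\beta$. Then $|\mathcal K|\le\epsilon n$.

Take $y_{ik}=r_k\cdot i+s_k$, where $r_k\in\mathbb Z_b^m$ and $s_k\in\mathbb Z_b$ depend on $C_1,\dots,C_{k-1}$. For $k\le m$, choose them so that $y_{ik}=a_{ik}$. Then $M_{kc}=0$ for these $k$, and the rule is a nested scramble whatever we choose later.

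The function $w_\kappa$ is integrated exactly whenever $\sum_k\kappa_kr_k\ne0$. This is automatic for $0<\lambda(\kappa)\le m$. For $k>m$ and given earlier rows, each $\kappa\in\mathcal K$ with $\lambda(\kappa)=k$ forbids one value of $r_k$. Draw $r_k$ uniformly from the remaining values, of which there are at least $(1-\epsilon)n$. Draw $s_k$ uniformly and independently.

The $n$ points have distinct first $k-1$ digits, so each row of $M_{kc}$ has squared length $n$. If $r_k$ were uniform on all of $\mathbb Z_b^m$, the terms for distinct $i$ would be uncorrelated. Then $E(M_{kc}^*M_{kc})$ would be $n$ times the identity, because each map $\omega\mapsto x_i(1{:}k-1)$ is a bijection. Each row contributes a positive semidefinite matrix, so conditioning increases this expectation by a factor of at most $1/(1-\epsilon)$. Lemma 3.8 with $\rho=n/(1-\epsilon)$, and (7), give the first bound.

Every $w_\kappa$ with $\kappa\in\mathcal K$ is integrated exactly. We may therefore replace $\sigma^2$ in the first bound by the sum of $|\hat f(\kappa)|^2$ over nonzero $\kappa\notin\mathcal K$. For an integer $\beta>\alpha$, (3) bounds this sum by a constant times $b^{-2\alpha(m-t_\beta)}\|f\|_{H^\alpha}^2$. □

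For $b=2$ the worst case ratio to Monte Carlo is at most $4/(1-\epsilon)$. By Proposition 3.7, the constant 4 cannot be lowered uniformly in $n$.

### 3.5 Worst case comparisons for nets

For $d>1$ the early digits cannot be chosen freely, because the result must remain a scramble of the given net. We control them with a matrix concentration inequality.

Let $A_r$ be finitely many complex matrices of order $D\ge2$ that are orthogonal in the Frobenius inner product. Suppose that $\|\sum A_r^*A_r\|\le1$, $\|\sum A_rA_r^*\|\le1$ and $\|A_r\|_F\le v$. For independent standard normal $\eta_r$ and all $s\ge0$, Corollary 2.2 and Lemma 2.5 of Bandeira et al. [2023] give

$$\Pr\Bigl(\Bigl\|\sum_r\eta_rA_r\Bigr\|>2+B_0v^{1/2}(\log D)^{3/4}+B_0vs\Bigr)\le e^{-s^2},\tag{8}$$

where $B_0$ is universal. Orthogonality makes their covariance parameter equal to $\max_r\|A_r\|_F$.

THEOREM 3.10. *For each prime $b$ and each $d$ there is a constant $B=B(b,d)$ with the following property. Every digital $(t,m,d)$-net in base $b$ has a frugal nested scramble such that, for all $f\in L^2$,*

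$$V(\hat I)\le\frac{Bb^t}{n}\sum_{|\lambda|>m-t}\sigma_\lambda^2\qquad\text{and}\qquad V(\hat I)\le Bb^t\,V_{\rm NU},$$

*where $V_{\rm NU}$ is the variance under nested uniform scrambling of the same net.*

**Proof:** At position $\ell=(k-1)d+j$, partition the indices $i$ into *slabs* $J$ according to $a_{ij1},\dots,a_{ij,k-1}$. We take

$$y_i(\ell)=a_i(\ell)+s_\ell(\omega,J)\qquad\text{for }i\in J.$$

Any choice of the functions $s_\ell$ gives a frugal nested scramble. For fixed $\omega$, the lists $x_i(1{:}\ell-1)$ and $a_i(1{:}\ell-1)$ determine each other. Put $\Gamma=b^{t+d-1}$. We will make every $\|M_{\ell c}\|^2$ at most a constant times $\Gamma n$.

*Late digits.* For $k>m-t$, each slab has at most $b^t$ elements. Draw the $s_\ell(\omega,J)$ independently and uniformly. Different slabs give uncorrelated terms, and the Cauchy–Schwarz inequality within each slab verifies the hypotheses of Lemma 3.8 with $\rho=b^tn$. This holds whatever the earlier choices were. It remains to treat $k\le m-t$, where $|J|=nb^{1-k}$.

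*A fact about nets.* Let $k_1,\dots,k_d\ge1$, and let $H$ be the common null space of the $\phi_{j'k'}$ with $k'<k_{j'}$. Then:

> (∗) If a nontrivial linear combination of $\phi_{1k_1},\dots,\phi_{dk_d}$ vanishes on $H$, then $|H|\le\Gamma$.

Indeed, the forms with $k'\le k_{j'}$ are then dependent, so $\sum k_{j'}>m-t$. At least $m-t-d+1$ forms therefore define $H$, and the net property supplies that many independent ones among them.

*The induction hypothesis.* A *type* $\tau$ consists of a set $u\subseteq\{1,\dots,d\}$ and, for each $j'\in u$, a position $k_{j'}\le m-t$ and a digit $c_{j'}\ne0$. Let $H_\tau$ be the common null space of the $\phi_{j'k'}$ with $j'\in u$ and $k'<k_{j'}$. Put $\chi_\tau=\sum_{j'\in u}c_{j'}\phi_{j'k_{j'}}$. Call $\tau$ *pending at $\ell$* if none of its positions $(j',k_{j'})$ is among the first $\ell$ in the list. For a function $g$ of the first $\ell$ digits, define

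$$Q_\ell^\tau(g)=\sum_UE\Bigl|\sum_{i\in U}\zeta^{\chi_\tau(i)}g\bigl(x_i(1{:}\ell)\bigr)\Bigr|^2,$$

where $U$ runs over the cosets of $H_\tau$ and the expectation is over $C$. For a constant $\gamma=\gamma(b,d)\ge1$ fixed below, we will maintain

$$Q_\ell^\tau(g)\le\gamma^{d-|u|}\,\Gamma n\,\|g\|^2\quad\text{for all }\tau\text{ pending at }\ell\text{ with }u\ne\emptyset.\tag{9}$$

At $\ell=0$, the left side is $n|H_\tau|\,|g|^2$ if $\chi_\tau$ vanishes on $H_\tau$, and zero otherwise. So (9) follows from (∗), with $k_{j'}=1$ for $j'\notin u$.

Assume (9) at $\ell-1$, and let $\tau$ be pending at $\ell=(k-1)d+j$. Write $g=\sum_c\zeta^{c\,x(\ell)}g_c$, where the $g_c$ depend on the first $\ell-1$ digits. Averaging over $C(\ell)$ gives

$$Q_\ell^\tau(g)=Q_{\ell-1}^\tau(g_0)+\sum_{c\ne0}R^{\tau c}(g_c),$$

where

$$R^{\tau c}(h)=\sum_UE\Bigl|\sum_{i\in U}\zeta^{\chi_\tau(i)+c\,y_i(\ell)}h\bigl(x_i(1{:}\ell-1)\bigr)\Bigr|^2 .$$

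If $j\in u$, then $k<k_j$, so $y_i(\ell)$ is constant on each $U$ and $R^{\tau c}=Q_{\ell-1}^\tau$. It therefore suffices to choose $s_\ell$ so that

$$R^{\tau c}(h)\le\gamma^{d-|u|}\,\Gamma n\,\|h\|^2\tag{10}$$

for all $c\ne0$ and all pending $\tau$ with $j\notin u$. We include $u=\emptyset$, where (10) is the desired bound $\|M_{\ell c}\|^2\le\gamma^d\Gamma n$.

*Few types need checking.* Let $\mathrm{pr}(i)=a_i(1{:}\ell)$, a linear map into $\mathbb Z_b^\ell$. For fixed $\omega$, the summand in $R^{\tau c}$ has the form $\zeta^{\chi_\tau(i)}F(\mathrm{pr}\,i)$, with $F$ independent of $\tau$. Also

$$\sum_U\Bigl|\sum_{i\in U}\zeta^{\chi_\tau(i)}F(\mathrm{pr}\,i)\Bigr|^2=\sum_i\sum_{e\in H_\tau}\zeta^{\chi_\tau(e)}F(\mathrm{pr}\,i+\mathrm{pr}\,e)\overline{F(\mathrm{pr}\,i)}.$$

This is zero unless $\chi_\tau$ vanishes on $H_\tau\cap\ker\mathrm{pr}$. In that case it equals $|H_\tau\cap\ker\mathrm{pr}|$ times a quantity that depends on $\tau$ only through the subspace $\mathrm{pr}(H_\tau)$ and the linear form induced on it by $\chi_\tau$. For each subspace, form, digit $c$ and size $|u|$, keep one type with the largest factor. This leaves at most $T=d\,b^{\ell^2+\ell+1}$ pairs $(\tau,c)$.

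*The matrices.* Fix such a pair. Let $\tau'$ be $\tau$ with the position $(j,k)$ and the digit $c$ adjoined, so that $\tau'$ is pending at $\ell-1$. Define $A_{\omega J}$ with rows indexed by pairs $(\omega',U)$ and columns indexed by $z\in\mathbb Z_b^{\ell-1}$. Its rows with $\omega'\ne\omega$ are zero. Its entry in row $(\omega,U)$ and column $z$ is the sum of $\zeta^{\chi_{\tau'}(i)}$ over those $i\in U\cap J$ for which $\omega$ produces $x_i(1{:}\ell-1)=z$. Then (10) says that

$$\Bigl\|\sum_{\omega,J}\zeta^{c\,s_\ell(\omega,J)}A_{\omega J}\Bigr\|^2\le\gamma\rho,\qquad\rho=\gamma^{d-|u|-1}\Gamma n\ge\Gamma n .$$

These matrices have four properties.

(a) They are orthogonal, because different $\omega$ use different rows, and different $J$ with the same $\omega$ use different columns.

(b) $\|\sum A_{\omega J}^*A_{\omega J}\|\le\rho$. This is (9) for $\tau'$ at $\ell-1$, because the nonempty sets $U\cap J$ are the cosets of $H_{\tau'}$.

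(c) $\|A_{\omega J}\|_F^2\le\Gamma|J|\le\rho\,b^{1-k}$. To see this, apply (∗) with the positions of $\tau'$ and, in each remaining coordinate, the first position not among the first $\ell-1$ in the list. Each entry sums $\zeta^{\chi_{\tau'}}$ over the empty set or a coset of the resulting $H$, and these cosets partition $J$. Either all entries vanish, or each coset gives modulus $|H|\le\Gamma$.

(d) $\|\sum A_{\omega J}A_{\omega J}^*\|\le\rho$. The sum is block diagonal in $\omega$, and by (c) each block has trace at most $\Gamma n$.

There are at most $b^{2\ell}$ matrices, each with at most $b^\ell$ columns. Their ranges lie in a common space of dimension at most $D=b^{3\ell}$, so we may regard them as square matrices of order $D$.

*Choosing $s_\ell$.* Draw the $s_\ell(\omega,J)$ independently and uniformly. Let $Z$ be the maximum, over the retained pairs $(\tau,c)$, of

$$\rho^{-1/2}\Bigl\|\sum_{\omega,J}\zeta^{c\,s_\ell(\omega,J)}A_{\omega J}\Bigr\| .$$

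The summands are independent with mean zero. By symmetrization and Jensen's inequality, $E(Z)$ is at most $\sqrt{2\pi}$ times the same expectation with an independent standard normal factor $\eta_{\omega J}$ inserted in each summand. Conditionally on $s_\ell$, properties (a)–(d) allow us to apply (8) with $v=b^{(1-k)/2}$. A union bound over the pairs and integration of the tail give

$$E(Z)\le B_1\Bigl(1+v^{1/2}(\log D)^{3/4}+v\sqrt{\log(2T)}\Bigr),$$

with $B_1$ universal. Since $\ell\le dk$, the logarithms grow polynomially in $k$, while $v$ decays geometrically. The right side is thus bounded by a constant depending only on $b$ and $d$. Take $\sqrt\gamma$ to be that constant, increased to 1 if necessary. Some outcome satisfies (10), which completes the induction.

*Conclusion.* By (7), $V(\hat I)\le B_2b^t\sigma^2/n$ with $B_2=B_2(b,d)$. Components that the net integrates exactly may be deleted from $f$, and this gives the first bound of the theorem.

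For the second, $V_{\rm NU}=\sum_{\lambda\ne0}p_\lambda\sigma_\lambda^2$, where $p_\lambda$ is the fraction of the $\kappa$ with $\lambda(\kappa)=\lambda$ that satisfy $\sum\kappa_{jk}\phi_{jk}=0$ [Dick and Pillichshammer 2010, Chapter 13]. If $p_\lambda=0$, then $\mathcal W_\lambda$ is integrated exactly and may be deleted. Otherwise take one such $\kappa$, fix its entries $\kappa_{j\lambda_j}$, and vary the earlier entries. The condition is then a solvable system of $m$ linear equations, so $p_\lambda\ge(b-1)^{-d}/n$. The theorem follows with $B=(b-1)^dB_2$. □

COROLLARY 3.11. *Let $b$ be any prime and let $d$ and $\beta$ be positive integers. For each $n=b^m$ there is a frugal rule in $[0,1)^d$ with $V(\hat I)\le B(b,d,\beta)\sigma^2/n$ for all $f\in L^2$, and*

$$V(\hat I)\le B(b,d,\alpha,\beta)\,\|f\|_{H^\alpha}^2\,n^{-2\alpha-1}\qquad\text{for }0<\alpha<\beta .$$

**Proof:** Niederreiter's sequences give digital $(t,m,\beta d)$-nets with $t$ bounded in $m$ [Niederreiter 1992]. Apply Theorem 3.10, interlace, and use (4). □

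### 3.6 Discussion

For a shifted digital net, every $|S(\kappa)|^2$ is 0 or 1. Nested uniform scrambling spreads this error over many indices, so that each carries weight of order at most $1/n$. The quadratic scramble achieves the same spreading deterministically when $|\lambda|$ is near $m$. Its bound deteriorates by a factor $b$ at each further level, and smoothness $\alpha\ge1/2$ pays for that loss.

Exponential sums have long been used to construct quadrature points, as in Korobov's sets; see Dick [2014]. What matters here is that the quadratic phase comes from a nested scramble, which keeps every exact cancellation of the net.

In Theorem 3.10, a constant factor is lost only when a bound for one type is derived from a bound for a type with one more coordinate. That can happen at most $d$ times, however many digits are generated. Unlike the quadratic scramble, the scrambles in that theorem need not be independent across coordinates.

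## 4. CONCLUSIONS

The extra error cancellation that ASM scrambling lacks does not require extra random digits. A fixed quadratic map and a digital shift give the optimal variance rate in every dimension, provided that $1/2\le\alpha<\beta$ and the prime base is odd and at least $\beta d$. Nor does a small supply of random digits force a bad worst case. Its exact cost in one dimension is a factor $4(n-1)/n$ relative to Monte Carlo.

Several issues remain. Lemma 3.3 fails in base 2, where squaring is linear, and our base 2 constructions are not explicit. The interlacing order in Theorem 3.6 must be chosen in advance, and we obtain a single rule for all $\alpha$ only when $d=1$. The constants may grow quickly with $d$ and $\beta$, and we have made no numerical comparisons.

Finally, the scrambles of Sections 3.4 and 3.5 are given by tables whose size is exponential in the number of digits, so they save randomness at the expense of storage. We have not found a frugal scramble with a short formula, the optimal rate and a bounded worst case ratio.

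## REFERENCES

Bakhvalov, N. S. 1959. On approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta 4*, 3–18.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. 2023. Matrix concentration inequalities and free probability. *Inventiones Mathematicae 234*, 419–487.

Bilu, Y. and Linial, N. 2006. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica 26*, 495–519.

Dick, J. 2008. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM Journal on Numerical Analysis 46*, 1519–1553.

Dick, J. 2011. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Annals of Statistics 39*, 1372–1398.

Dick, J. 2014. Numerical integration of Hölder continuous, absolutely convergent Fourier, Fourier cosine, and Walsh series. *Journal of Approximation Theory 183*, 14–30.

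Dick, J. 2026. Erratum to Dick [2011]. arXiv:1007.0842.

Dick, J. and Pillichshammer, F. 2010. *Digital Nets and Sequences*. Cambridge University Press.

Faure, H. 1982. Discrépance de suites associées à un système de numération (en dimension s). *Acta Arithmetica 41*, 337–351.

Goda, T., Liu, Y., and Tempone, R. 2026. Quasi-Monte Carlo with a Hankel random digital net. arXiv:2604.24105.

Haber, S. 1967. A modified Monte Carlo quadrature, II. *Mathematics of Computation 21*, 388–397.

Hall, C., Puder, D., and Sawin, W. F. 2018. Ramanujan coverings of graphs. *Advances in Mathematics 323*, 367–410.

Heinrich, S., Novak, E., and Pfeiffer, H. 2004. How many random bits do we need for Monte Carlo integration? In *Monte Carlo and Quasi-Monte Carlo Methods 2002*. Springer, 27–49.

Hoory, S., Linial, N., and Wigderson, A. 2006. Expander graphs and their applications. *Bulletin of the American Mathematical Society 43*, 439–561.

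Lubotzky, A., Phillips, R., and Sarnak, P. 1986. Hecke operators and distributing points on the sphere I. *Communications on Pure and Applied Mathematics 39*, S149–S186.

Marcus, A. W., Spielman, D. A., and Srivastava, N. 2015. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics 182*, 327–350.

Niederreiter, H. 1992. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, Philadelphia.

Novak, E. 1988. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, Berlin.

Owen, A. B. 1995. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*. Springer, 299–317.

Owen, A. B. 2003. Variance and discrepancy with alternative scramblings. Published as Variance with alternative scramblings of digital nets, *ACM Transactions on Modeling and Computer Simulation 13*, 363–378.

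Owen, A. B. 2008. Local antithetic sampling with scrambled nets. *Annals of Statistics 36*, 2319–2343.

Pan, Z. 2024. Automatic optimal-rate convergence of randomized nets using median-of-means. arXiv:2411.01397.

Tezuka, S. and Faure, H. 2003. I-binomial scrambling of digital nets and sequences. *Journal of Complexity 19*, 744–757.

Ullrich, M. 2017. A Monte Carlo method for integration of multivariate smooth functions. *SIAM Journal on Numerical Analysis 55*, 1188–1200.
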